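\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Id}{\mathrm{Id}}

\title{Worst-Case Coverage of Adjusted Empirical Likelihood\\ for ARMA Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The adjusted empirical likelihood of Piyadi Gamage, Ning and Gupta (2016) gives confidence regions for the $k$ coefficients of an \textsc{arma} model whose noise has four moments. We ask what coverage remains when the noise is only i.i.d.\ and non-degenerate, with a logarithmic moment. The model is causal and invertible with nonsingular information, and the adjustment level is $o_p(n)$. Two moments suffice for the chi-square limit, and no moment function of smaller order does. For a critical value $c$, we define the guaranteed coverage as the infimum, over noise laws, of the lower limit of the coverage probability as the sample size grows. We prove that it is at least $1-k/c$, and at least $e^{-k/c}-O(kc^{-18/17})$ for $c\ge k$. A single symmetric law, with all moments of order below two, shows that the second bound is asymptotically sharp. In particular, when a fixed autoregression is fitted with increasing order, the guaranteed coverage tends to $1/e$ at every fixed nominal level above one half. For each fixed model, the worst-case probability of missing the true parameter is asymptotic to $\kappa/c$ as $c\to\infty$, with an explicit constant $\kappa$.
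\end{abstract}

\section{Introduction}
\noindent The empirical likelihood (EL) of Owen (1988) produces confidence regions without a parametric model for the distribution of the data. Monti (1997) carried it over to time series by applying it to the terms of the Whittle score. Nordman and Lahiri (2006) developed a general frequency domain theory for linear processes with eight moments. Chen, Variyath and Abraham (2008) introduced the adjusted empirical likelihood (AEL), which adds one artificial observation. Piyadi Gamage, Ning and Gupta (2016) applied this adjustment to Monti's statistic under a fourth moment assumption, and reported better coverage for normal and chi-square noise. Higher-order refinements were studied by Liu and Chen (2010) for independent data, and by Chan and Liu (2010) and Chen, Chan and Yau (2020) in the frequency domain.

However, these results do not say what a region delivers when the moment assumptions fail. The closest work is that of Akashi, Liu and Taniguchi (2015). For symmetric stable noise of index in $[1,2)$, they show that the frequency domain EL statistic has a limit after multiplication by a diverging factor. Its chi-square region therefore has coverage tending to one. The limit theory of Davis and Resnick (1985, 1986) for sample autocorrelations, which assumes regularly varying tails or a slowly varying truncated variance, also suggests that heavy tails make the region conservative. The coverage bounds of Zhang and Shao (2016) concern a different obstacle, the convex hull constraint of blockwise EL. We know of no earlier evaluation of the coverage over general noise laws.

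In this paper we show that heavy tails can make the AEL region undercover, and we determine how much. The answer is asymptotically exact in two regimes: high confidence levels in any fixed model, and high fitted order. For example, the nominal 90\% interval for an \textsc{ar}(1) coefficient equal to zero has guaranteed coverage between $0.630$ and $0.715$. As the fitted order increases, the guaranteed coverage of the nominal 90\% region tends to $1/e$, and so does that of the nominal 99\% region. Markov's inequality gives only zero in this limit. No adjustment level of order $o_p(n)$ changes these conclusions.

Section 2 defines the statistic. Section 3 bounds it asymptotically by the squared norm of an infinitely divisible vector, and Section 4 gives an inequality for such vectors. The coverage bounds and matching example are in Section 5, followed by a discussion in Section 6. The proofs are in the appendices.

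\section{Adjusted Empirical Likelihood for \textsc{arma} Models}
\noindent We observe $Z_1,\dots,Z_T$ from the causal stationary solution of
$$\phi(B)Z_t=\theta(B)e_t,\qquad \phi(z)=1-\sum_{r=1}^p\phi_rz^r,\quad \theta(z)=1-\sum_{r=1}^q\theta_rz^r,$$
where $B$ is the backward shift. The parameter $\beta=(\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q)'$ has dimension $k=p+q\ge1$. With $g(\omega)=(2\pi)^{-1}|\theta(e^{-i\omega})/\phi(e^{-i\omega})|^2$,
$$\frac{\partial\log g(\omega)}{\partial\beta}=2\sum_{h\ge1}\delta_h\cos h\omega,\qquad
\sum_{h\ge1}\delta_hz^h=\Big(\frac{z}{\phi(z)},\dots,\frac{z^p}{\phi(z)},\frac{-z}{\theta(z)},\dots,\frac{-z^q}{\theta(z)}\Big)'.$$
Let $\omega_j=2\pi j/T$ and $n=T-1$, and let $I(\omega_j)=(2\pi T)^{-1}|\sum_tZ_te^{-it\omega_j}|^2$ be the periodogram. The profile estimating functions are
$$\psi_j=\frac{I(\omega_j)}{g(\omega_j)}\bigg\{\frac{\partial\log g(\omega_j)}{\partial\beta}-\frac1{n+1}\sum_{l=1}^{n+1}\frac{\partial\log g(\omega_l)}{\partial\beta}\bigg\}\qquad(1\le j\le n),$$
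and the artificial observation is $\psi_{n+1}=-a_nn^{-1}\sum_{j\le n}\psi_j$. In dual form, the AEL statistic is
\begin{equation}
W^*=2\sup_{\xi\in\mathbb R^k}\sum_{j=1}^{n+1}\log(1+\xi'\psi_j),\tag{2.1}
\end{equation}
where $\log x=-\infty$ for $x\le0$. This is statistic (5.1) of Piyadi Gamage et al.\ (2016), taken over all the $T-1$ frequencies that they list. If only frequencies below $\pi$ are used, the statistic has to be doubled to have a chi-square limit (Nordman and Lahiri, 2006, Section 6). We always evaluate $W^*$ at the true $\beta$, so the region with critical value $c$ covers $\beta$ exactly when $W^*\le c$.

The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] The polynomials $\phi$ and $\theta$ have no zeros in $|z|\le1$, and $\Gamma=\sum_h\delta_h\delta_h'$ is nonsingular.
\item[(A2)] The $e_t$ are i.i.d.\ with law $F\in\mathcal F$, where $\mathcal F$ is the class of non-degenerate laws with $E\log(1+|e_t|)<\infty$.
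\item[(A3)] The level $a_n\ge0$ may depend on the data, and $a_n=o_p(n)$ under each $F\in\mathcal F$.
\end{itemize}
The logarithmic moment serves only to make the series defining $Z_t$ converge. Assumption (A3) includes the usual choice $a_n=\max(1,\frac12\log n)$, and also the unadjusted statistic, for which $a_n=0$.

Put $d_h=\Gamma^{-1/2}\delta_h$ and $w_h=|d_h|^2$. The vectors $d_h$ decay geometrically and $\sum_hd_hd_h'=\Id$. Hence $w_h\le1$ and $\sum_hw_h=k$. Let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the ordered weights, and define
\begin{equation}
\kappa=\kappa(\beta)=\max_{m\ge1}\,m\,w_{(m)}\in(0,k].\tag{2.2}
\end{equation}
The matrix $(d_h'd_l)$ is the orthogonal projection onto the span of the coefficient sequences of the functions $z^r/\phi(z)$, $1\le r\le p$, and $z^r/\theta(z)$, $1\le r\le q$. If $\phi_r=0$ for $r>p_0$, this span contains $z^h=z^h\phi(z)/\phi(z)$ for $1\le h\le p-p_0$. Then $w_h=1$ for these $h$, and
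\begin{equation}
\kappa\ge p-p_0.\tag{2.3}
\end{equation}

\section{Limit Laws beyond Finite Variance}
\noindent In the classical theory each lag contributes an independent normal variable to the score. Under (A2), infinitely divisible variables take their place.

\begin{theorem}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] If $Ee_t^2<\infty$, then $W^*$ converges in distribution to $\chi_k^2$.
\item[(ii)] Every sequence of sample sizes tending to infinity has a subsequence along which $W^*\le|S_T|^2+o_p(1)$, where $S_T$ converges in distribution to
\begin{equation}
S=\sum_{h\ge1}d_hX_h.\tag{3.1}
\end{equation}
Here the $X_h$ are i.i.d.\ and infinitely divisible, with mean zero and variance at most one.
\item[(iii)] Let $\ell:[0,\infty)\to[1,\infty)$ tend to infinity. There is a symmetric law $F^*\in\mathcal F$, not depending on the model, with all moments of order below two and with $E\{e_t^2/\ell(|e_t|)\}<\infty$, that has the following property. For each $x>0$, along some sequence of sample sizes, $W^*$ converges in distribution to $|S|^2$, where in (3.1)
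\begin{equation}
X_h=(N_h-N_h')/\sqrt x\tag{3.2}
\end{equation}
and all the $N_h,N_h'$ are independent Poisson variables with mean $x/2$.
\end{itemize}
\end{theorem}

The proof is in Appendices A and B. It uses permutation moments, following Wald and Wolfowitz (1943) and Dufour and Roy (1985). The law $F^*$ has widely separated atoms, a device from the theory of partial attraction (Doeblin, 1940).

\section{An Inequality for Infinitely Divisible Vectors}
\noindent By Theorem 1, we need a lower bound for $P(|S|^2<c)$. At a fixed nominal level, $c=k+O(\sqrt k)$, so the bound must remain useful when $c$ is close to $E|S|^2$. We start with a scalar inequality.

\begin{lemma}
If $D\ge0$ is infinitely divisible with finite mean $t$, then $P(D\le c)\ge e^{-t/c}$ for every positive $c\ge t$.
\end{lemma}

This is the infinitely divisible case of bounds conjectured by Samuels (1966) and Feige (2006), and we claim no credit for it. The proof uses a statistic of Gaffke (2005) and a chain insertion argument that we recall from Vlassis and Thomas (2026). To our knowledge, Feige's bound has already been deduced from their work. Appendix C proves the case we need in full.

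The squared norm of an infinitely divisible vector need not be infinitely divisible, so Lemma 1 does not apply to it. Nevertheless, it obeys the same bound up to a small error.

\begin{theorem}
There is an absolute constant $C$ with the following property. If $S$ is an infinitely divisible vector in $\mathbb R^k$ with mean zero and identity covariance, then
$$P(|S|^2<c)\ge e^{-k/c}-Ckc^{-18/17}\qquad(c\ge k).$$
If $k\le c-c^{2/3}$, the error term can be replaced by $4kc^{-4/3}$.
\end{theorem}

The proof is in Appendix D. It compares $|S|^2$ with the quadratic variation of the associated L\'evy process. Their difference is of order $\sqrt k$, which matters when $c$ is close to $k$. We absorb it by thinning the large jumps when these carry enough variance, and by a normal approximation when they do not.

\section{Guaranteed Coverage of the Confidence Regions}
\noindent Define the guaranteed coverage at critical value $c>0$ by
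$$G(\beta,c)=\inf_{F\in\mathcal F}\ \liminf_{T\to\infty}P_{\beta,F}(W^*\le c).$$
The model and the noise law are fixed as $T\to\infty$. Also put
$$P_0(x)=e^{-x}\sum_{j\ge0}\frac{(x/2)^{2j}}{(j!)^2},$$
which is the probability that the variable (3.2) is zero.

\begin{theorem}[Lower bounds]
Assume (A1)--(A3). Then:
\begin{itemize}
\item[(i)] $G(\beta,c)\ge1-k/c$ for all $c>0$.
\item[(ii)] $G(\beta,c)\ge e^{-k/c}-Ckc^{-18/17}$ for all $c\ge k$, where $C$ is an absolute constant.
\item[(iii)] For a fixed model, $G(\beta,c)\ge1-\{\kappa+o(1)\}/c$ as $c\to\infty$.
\end{itemize}
\end{theorem}

\begin{theorem}[Matching example]
Assume (A1) and (A3), and let the noise have the law $F^*$ of Theorem 1. For every $c\ge1$,
$$G(\beta,c)\le\liminf_{T\to\infty}P_{\beta,F^*}(W^*\le c)\le e^{-\kappa/c}+4kc^{-4/3}.$$
In an \textsc{ar}$(k)$ or \textsc{ma}$(k)$ model with $\beta=0$, the lower limit is also at most $P_0(1/c)^k$.
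\end{theorem}

\begin{corollary}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] For every fixed model, $c\{1-G(\beta,c)\}\to\kappa(\beta)$ as $c\to\infty$.
\item[(ii)] Consider models with $k\to\infty$ and $\kappa/k\to1$, such as a fixed autoregression fitted with order $k\to\infty$. Then
$$\sup_{c\ge k}\big|G(\beta,c)-e^{-k/c}\big|\to0.$$
Consequently, for each fixed $\alpha\in(0,1/2)$,
$$G(\beta,\chi^2_{k,1-\alpha})\to\frac1e,\qquad
\inf\{c:G(\beta,c)\ge1-\alpha\}\sim\frac{k}{\log\{1/(1-\alpha)\}}.$$
\end{itemize}
\end{corollary}

These results are proved in Appendix E. In the setting of part (ii), guaranteeing 90\% coverage requires a critical value of about $9.49k$, whereas the chi-square value is about $k$.

\subsection{Example}
Table 1 evaluates the explicit bounds at the 90\% level used by Piyadi Gamage et al.\ (2016). The lower bound $1-k/c$ tends to zero with increasing order, while the guaranteed coverage itself tends to $1/e=0.367\ldots$.

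\begin{table}[ht]
\centering
\caption{\textit{Bounds on the guaranteed coverage of the nominal 90\% region in an} \textsc{ar}$(k)$ \textit{or} \textsc{ma}$(k)$ \textit{model at $\beta=0$. The bounds are rounded outwards.}}
\begin{tabular}{ccccc}
\hline\hline
$k$ & $c=\chi^2_{k,0.9}$ & Lower bound $1-k/c$ & Upper bound $P_0(1/c)^k$ & $e^{-k/c}$\\
\hline
1 & 2.706 & 0.630 & 0.715 & 0.691\\
2 & 4.605 & 0.565 & 0.664 & 0.648\\
5 & 9.236 & 0.458 & 0.591 & 0.582\\
10 & 15.987 & 0.374 & 0.541 & 0.535\\
\hline
\end{tabular}
\end{table}

For an \textsc{ar}(1) or \textsc{ma}(1) model with coefficient $\beta$, the weights are $w_h=(1-\beta^2)\beta^{2(h-1)}$. Thus
$$\kappa(\beta)=(1-\beta^2)\max_{m\ge1}m\beta^{2(m-1)}.$$
At $\beta=0.25,\,0.5,\,0.7$ and $0.9$, this is about $0.94,\,0.75,\,0.51$ and $0.41$.

\section{Discussion}
\noindent The fourth moment assumption behind the AEL region for \textsc{arma} coefficients can be lowered to a second moment, and no further within moment conditions. Below that point the region still has a coverage guarantee, which Corollary 1 identifies at high levels and at high fitted order. The loss is present with and without the artificial observation, so tuning $a_n$ within (A3) cannot remove it.

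The results have three limitations. First, the undercoverage of $F^*$ is established along a sequence of sample sizes, not at all large sample sizes. Second, in Corollary 1 the sample size tends to infinity before $k$ or $c$ does. Third, we have not determined $G(\beta,c)$ exactly at fixed $k$ and $c$, and the error term of Theorem 2 is too large to improve the lower bounds in Table 1. We do not know whether that term can be dropped. For $k=c=1$, this asks whether the Poisson law of mean one is extremal in the concentration problem of Zhang, Hu and Sun (2023), who also use the laws (3.2) as examples.

\appendix
\section*{Appendix A}
\noindent\textit{An expansion of $W^*$, and proof of Theorem 1(i).}

\medskip\noindent For a real vector $(x_1,\dots,x_T)$, with indices read modulo $T$, write
$$\hat x_j=\sum_tx_te^{-it\omega_j},\qquad J_j=|\hat x_j|^2,\qquad \rho_h=\sum_tx_tx_{t-h},\qquad \Delta_T=\sum_tx_t^4.$$

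\begin{lemma}
Let $(x_1,\dots,x_T)$ be a uniformly random permutation of $T\ge8$ fixed numbers with sum $0$ and sum of squares $1$. The following hold with absolute implied constants.
\begin{itemize}
\item[(a)] $TE(\rho_h\rho_l)=(1-\Delta_T)1\{h=l\}+O(1/T)$ for $1\le h,l<T/2$.
\item[(b)] $E(\hat x_j\overline{\hat x_l})=\frac T{T-1}1\{j=l\}$ and $EJ_j^4=O(1)$ for $1\le j,l\le n$.
\item[(c)] $E|T^{-1}\sum_{j\le n}u_j(J_j^2-2+\Delta_T)|^2=O(1/T)$ for constants $|u_j|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
For a partition $\sigma$ of $\{1,\dots,R\}$, $R\le8$, let $A(\sigma)$ be the sum of $\prod_{b\in\sigma}x_{t_b}^{|b|}$ over distinct indices $t_b$. By inclusion and exclusion, $A(\sigma)$ is a fixed polynomial in the power sums $\sum_tx_t^r$, $r\ge1$. These lie in $[-1,1]$, so $A(\sigma)=O(1)$. If the pattern of equalities among $t_1,\dots,t_R$ is $\sigma$, then
\begin{equation}
E(x_{t_1}\cdots x_{t_R})=\frac{A(\sigma)}{T(T-1)\cdots(T-|\sigma|+1)}.\tag{A.1}
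\end{equation}
In $\rho_h\rho_l$ there are $T1\{h=l\}$ terms with two distinct indices, and for them $A(\sigma)=1-\Delta_T$. At most $4T$ terms have three distinct indices, and at most $T^2$ have four. This proves (a).

Next expand a product of $R$ Fourier coefficients and apply (A.1). In the exponential sum belonging to $\sigma$, dropping the condition that the indices be distinct adds $O(T^{|\sigma|-1})$ terms of modulus one. Therefore
\begin{equation}
E\prod_{r=1}^R\hat x_{j_r}=\sum_\sigma A(\sigma)\prod_{b\in\sigma}1\Big\{\sum_{r\in b}j_r\equiv0\ (\mathrm{mod}\ T)\Big\}+O(1/T).\tag{A.2}
\end{equation}
This gives $EJ_j^4=O(1)$. The other part of (b) follows from $E(x_sx_t)=(1\{s=t\}-1/T)/(T-1)$.

Call $(j,l)$ generic if $uj+vl\not\equiv0$ for all integers $|u|,|v|\le2$ that are not both zero. Only $O(T)$ pairs are not generic. For a generic pair, the partitions that contribute to $E(J_j^2J_l^2)$ in (A.2) are those in which each block contains $j$ as often as $-j$, and $l$ as often as $-l$. The sum of $A(\sigma)$ over these partitions equals
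$$E\Big|\sum_tx_tU_t\Big|^4\Big|\sum_tx_tU_t'\Big|^4=(2-\Delta_T)^2,$$
where $x$ is held fixed and the $U_t,U_t'$ are independent and uniform on the unit circle. Likewise $EJ_j^2$ and $EJ_l^2$ equal $2-\Delta_T+O(1/T)$. So the expectation of $(J_j^2-2+\Delta_T)(J_l^2-2+\Delta_T)$ is $O(1/T)$ for generic pairs and $O(1)$ for the rest. This proves (c).
\end{proof}

From now on let $\bar e$ be the mean of $e_1,\dots,e_T$, and put
$$s_T^2=\sum_t(e_t-\bar e)^2,\qquad x_t=\frac{e_t-\bar e}{s_T},\qquad Y_T=\sqrt T\sum_{1\le h<T/2}d_h\rho_h,$$
with $x_t=0$ if $s_T=0$. Since $s_T^2\ge\frac12\sum_{i\le T/2}(e_{2i}-e_{2i-1})^2$, the law of large numbers gives $P(s_T>0)\to1$ and $1/s_T=O_p(T^{-1/2})$. On $\{s_T>0\}$, Lemma 2 applies conditionally on the order statistics of the noise. By part (a), for each $H\ge0$,
\begin{equation}
E\Big|\sqrt T\sum_{H<h<T/2}d_h\rho_h\Big|^2\le\sum_{h>H}w_h+O(1/T).\tag{A.3}
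\end{equation}
In particular, $Y_T=O_p(1)$.

\begin{lemma}
Under (A1)--(A3), $W^*=2|Y_T|^2/(2-\Delta_T)+o_p(1)$.
\end{lemma}

\begin{proof}
Let $z_j=e^{-i\omega_j}$. Since $z_j^T=1$,
$$z_j^r\sum_{t=1}^TZ_tz_j^t=\sum_{t=1}^TZ_{t-r}z_j^t+\sum_{t=1}^r(Z_{T+t-r}-Z_{t-r})z_j^t,$$
and the same identity holds for $e_t$. The model equation gives, for $1\le j\le n$,
$$\frac{\phi(z_j)}{\theta(z_j)}\sum_{t=1}^TZ_tz_j^t=s_T(\hat x_j+\eta_j),\qquad
\eta_j=\frac1{s_T\theta(z_j)}\sum_{t=1}^{\max(p,q)}R_tz_j^t.$$
The $R_t$ do not depend on $j$, and are $O_p(1)$ by stationarity. Hence $\max_j|\eta_j|=O_p(T^{-1/2})$.

An invertible linear map applied to all the $\psi_j$ leaves (2.1) unchanged. We may therefore take $\psi_j=\tilde J_jH_j$ for $j\le n$, where $\tilde J_j=|\hat x_j+\eta_j|^2$ and the nonrandom vectors $H_j$ satisfy
$$H_j=2\sum_{1\le h<T/2}d_h\cos h\omega_j+O(\varrho^T)$$
uniformly in $j$, for some $\varrho<1$. They are bounded, and $T^{-1}\sum_{j\le n}H_jH_j'\to2\,\Id$.

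Fourier inversion gives $\sum_{j\le n}J_j\cos h\omega_j=T\rho_h$, and so $T^{-1/2}\sum_{j\le n}J_jH_j=2Y_T+o(1)$. Moreover,
$$\sum_{j\le n}(\tilde J_j-J_j)H_j=\sum_{j\le n}|\eta_j|^2H_j+2\,\mathrm{Re}\sum_{j\le n}\bar\eta_j\hat x_jH_j=O_p(1).$$
Indeed, the last sum consists of finitely many terms $s_T^{-1}R_t\sum_ju_j\hat x_j$ with bounded nonrandom $u_j$, and $\sum_ju_j\hat x_j=O_p(\sqrt T)$ by Lemma 2(b). That part also gives $\max_jJ_j=O_p(T^{1/4})$ and $T^{-1}\sum_j|\tilde J_j^2-J_j^2|=o_p(1)$. Together with Lemma 2(c), these facts yield
\begin{gather*}
T^{-1/2}\sum_j\psi_j=2Y_T+o_p(1),\qquad \max_j|\psi_j|=o_p(\sqrt T),\\
T^{-1}\sum_j\psi_j\psi_j'=2(2-\Delta_T)\,\Id+o_p(1),
\end{gather*}
where $j$ runs up to $n$. By (A3), $\psi_{n+1}=o_p(\sqrt T)$, so all three relations remain true when $j=n+1$ is included.

By Taylor's formula, the concave function $u\mapsto2\sum_j\log(1+T^{-1/2}u'\psi_j)$ differs from
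$$4u'Y_T-2(2-\Delta_T)|u|^2$$
by $o_p(1)$, uniformly on bounded sets. This quadratic has maximum $2|Y_T|^2/(2-\Delta_T)$, attained at a point that is $O_p(1)$. Since $\Delta_T\le1$, it is smaller by at least $2$ on the unit sphere about that point. By concavity, the supremum of the first function is attained inside this sphere with probability tending to one. The lemma follows.
\end{proof}

Suppose $Ee_t^2<\infty$. Then $s_T^2/T\to\Var e_t$ and $\Delta_T\le\max_tx_t^2\to0$ in probability. By the central limit theorem for finitely dependent stationary sequences, any fixed number of the $\sqrt T\rho_h$ converge jointly to independent standard normal variables. By (A.3), $Y_T$ converges in distribution to $N(0,\Id)$. Lemma 3 now gives Theorem 1(i). \qed

\section*{Appendix B}
\noindent\textit{Proof of Theorem 1(ii) and (iii).}

\medskip\noindent Appendix A covers finite variance, so assume $Ee_t^2=\infty$.

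\medskip\noindent\textit{Step 1: truncation.} Put
$$V(b)=E\min(e_t^2,b^2),\qquad \eta(b)=E\min(|e_t|,b)/\sqrt{V(b)}.$$
For each $M$ we have $\eta(b)\le M/\sqrt{V(b)}+P(|e_t|>M)^{1/2}$. Hence $\eta(b)\to0$ as $b\to\infty$. For levels $b=b_T$, abbreviate $v=V(b)$, $\eta=\eta(b)$ and $\bar F=P(|e_t|>b)$. We require
\begin{equation}
b\to\infty,\qquad b^2/(Tv)\to0,\qquad T\bar F\eta\to0.\tag{B.1}
\end{equation}
Such levels exist. The function $V(b)/b^2$ is positive and continuous, and decreases to zero. For fixed $j$ and large $T$, the equation $TV(b)/b^2=j$ therefore has a solution, which tends to infinity with $T$. Let $j=j_T\to\infty$ so slowly that $b\to\infty$ and $j\eta\to0$, and use $T\bar F\le j$.

Steps 2 and 3 apply along any sequence of sample sizes and levels satisfying (B.1). Note that $\bar F\le\eta$, so $T\bar F^2\to0$. Set
$$y_t=e_t1\{|e_t|\le b\},\qquad r_t=e_t-y_t,\qquad \mu=Ey_t,\qquad \zeta_t=(y_t-\mu)/\sqrt v.$$
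Then $|\mu|\le\eta\sqrt v$ and, for large $T$,
\begin{equation}
E\zeta_t=0,\qquad E\zeta_t^2\le1,\qquad E|\zeta_t|\le2\eta,\qquad|\zeta_t|\le\sqrt T.\tag{B.2}
\end{equation}

\medskip\noindent\textit{Step 2: the effect of the largest observations.} Let $Q=\sum_te_t^2$ and $\tilde Q=\sum_t\min(e_t^2,b^2)$. The latter has mean $Tv$ and variance at most $Tb^2v$. Hence $\tilde Q=Tv\{1+o_p(1)\}$, and
$$\gamma_T:=Tv/Q\le1+o_p(1).$$
The number $N$ of nonzero $r_t$ has mean $T\bar F$. By the Cauchy--Schwarz inequality,
$$T^2(\bar e-\mu)^2\le2v\Big(\sum_t\zeta_t\Big)^2+2NQ=O_p(1+T\bar F)\,Q.$$
Thus $T^{3/2}(\bar e-\mu)^2=o_p(Q)$. Since $T\mu^2\le Tv\eta^2$, we also have $T\bar e^2=o_p(Q)$, and so $s_T^2=Q\{1+o_p(1)\}$.

For fixed $h\ge1$, with indices modulo $T$,
$$s_T^2\rho_h=v\sum_t\zeta_t\zeta_{t-h}+\sqrt v\sum_tr_t(\zeta_{t-h}+\zeta_{t+h})+\sum_tr_tr_{t-h}-T(\bar e-\mu)^2.$$
The third term vanishes outside an event of probability at most $T\bar F^2$. The second is bounded in absolute value by
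$$\sqrt{vQ}\,\sum_t1\{r_t\ne0\}(|\zeta_{t-h}|+|\zeta_{t+h}|),$$
and the sum here has mean at most $4T\bar F\eta\to0$. Put $X_{T,h}=T^{-1/2}\sum_t\zeta_t\zeta_{t-h}$. For $1\le h<T/2$ these variables are orthogonal, with second moments at most one. We obtain $\sqrt T\rho_h=\gamma_TX_{T,h}+o_p(1)$. By (A.3),
$$Y_T=\gamma_TS_T+o_p(1),\qquad S_T:=\sum_{1\le h<T/2}d_hX_{T,h}=O_p(1).$$

Next, $\max_te_t^2\le Q-\tilde Q+b^2$, so $\Delta_T\le\max_tx_t^2\le1-\gamma_T+o_p(1)$. Lemma 3 gives
\begin{equation}
W^*\le\frac{2\gamma_T^2}{1+\gamma_T}|S_T|^2+o_p(1)\le|S_T|^2+o_p(1).\tag{B.3}
\end{equation}
If also $T\bar F\to0$, then $P(Q=\tilde Q)\to1$. In that case $\gamma_T\to1$ and $\Delta_T\to0$ in probability, and
\begin{equation}
W^*=|S_T|^2+o_p(1).\tag{B.4}
\end{equation}

\medskip\noindent\textit{Step 3: the law of $S_T$.} Let $f(a)=e^{ia}-1-ia$. Then $|f(a)|\le a^2/2$ and
\begin{equation}
|f(a+a')-f(a)-f(a')|=|(e^{ia}-1)(e^{ia'}-1)|\le|aa'|.\tag{B.5}
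\end{equation}
Define a measure of mass at most one by $\Lambda_T(A)=E[\zeta_1^2\zeta_2^2\,1\{\zeta_1\zeta_2/\sqrt T\in A\}]$, and put
$$\Psi_T(u)=TEf(u\zeta_1\zeta_2/\sqrt T)=\int\frac{f(uz)}{z^2}\,\Lambda_T(dz),$$
where the integrand is $-u^2/2$ at $z=0$.

Fix $u_1,\dots,u_H$. With indices now in $\mathbb Z$, let
$$M_t=T^{-1/2}\sum_{j=1}^t\sum_{h=1}^Hu_h\zeta_j\zeta_{j-h},\qquad \varphi_t=Ee^{iM_t}.$$
Then $M_T=\sum_hu_hX_{T,h}+o_p(1)$. As $\zeta_t$ is centered and independent of the past,
$$\varphi_t-\varphi_{t-1}=E\{e^{iM_{t-1}}f(M_t-M_{t-1})\}.$$
By (B.2) and (B.5), replacing $f(M_t-M_{t-1})$ by $\sum_hf(u_h\zeta_t\zeta_{t-h}/\sqrt T)$ changes this by $O(\eta^2/T)$.

For the term with index $h$, let $M'$ be $M_{t-1}$ with all products containing $\zeta_{t-h}$ deleted. It is independent of $(\zeta_t,\zeta_{t-h})$. Since $|\zeta_{t-h}|\le\sqrt T$, the difference $|M_{t-1}-M'|$ is at most a constant times a sum of at most $2H$ variables $|\zeta_j|$ with $j\notin\{t,t-h\}$. That sum is independent of $(\zeta_t,\zeta_{t-h})$ and has mean $O(\eta)$. Hence
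\begin{align*}
E\{e^{iM_{t-1}}f(u_h\zeta_t\zeta_{t-h}/\sqrt T)\}&=E(e^{iM'})\Psi_T(u_h)/T+O(\eta/T)\\
&=\varphi_{t-1}\Psi_T(u_h)/T+O(\eta/T).
\end{align*}
Uniformly in $t$, we have shown that
$$\varphi_t=\varphi_{t-1}\Big\{1+T^{-1}\sum_h\Psi_T(u_h)\Big\}+O(\eta/T).$$
Since $|\Psi_T(u)|\le u^2/2$, iteration gives $\varphi_T=\exp\{\sum_h\Psi_T(u_h)\}+o(1)$.

Pass to a subsequence on which $\Lambda_T$ converges vaguely to a measure $\Lambda$. The function $f(uz)/z^2$ is continuous and vanishes at infinity. So the $X_{T,h}$ converge jointly to i.i.d.\ variables $X_h$ with characteristic function $\exp\int f(uz)z^{-2}\Lambda(dz)$. By Kolmogorov's representation, this law is infinitely divisible, with mean zero and variance $\Lambda(\mathbb R)\le1$. The terms of $S_T$ with $h>H$ have total second moment at most $\sum_{h>H}w_h$. Hence $S_T$ converges in distribution to (3.1). With (B.3), this proves (ii).

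\medskip\noindent\textit{Step 4: the law $F^*$.} Decreasing $\ell$ if necessary, assume $\ell(b)\le1+\log(1+b)$. Choose positive numbers $\lambda_1\le1/4$ and $\lambda_{m+1}\le\lambda_m^3$ so small that $\sigma_m=(m!/\lambda_m)^{1/2}$ satisfies $\ell(\sigma_m)\ge2^mm!$. Let $F^*$ give mass $\lambda_m/2$ to each of $\pm\sigma_m$, and the remaining mass to zero. Its variance is infinite, but $E\{e_t^2/\ell(|e_t|)\}\le1$. In particular, all moments of order below two are finite.

Given $x>0$, take $T=\lceil x/\lambda_m^2\rceil$ and $b=\sigma_m$. Then $\bar F\le2\lambda_m^3$ and $v=\sum_{j\le m}j!+b^2\bar F\sim m!$. It follows that $T\bar F\to0$ and $b^2/(Tv)\sim\lambda_m/x\to0$. So (B.1) and (B.4) hold.

By symmetry $\mu=0$. The measure $\Lambda_T$ has mass $(m!/v)^2\to1$, split equally, at the points $\pm b^2/(v\sqrt T)\to\pm x^{-1/2}$. Thus $\Psi_T(u)\to x\{\cos(u/\sqrt x)-1\}$, which is the characteristic exponent of (3.2). This proves (iii). \qed

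\section*{Appendix C}
\noindent\textit{Proof of Lemma 1.}

\medskip\noindent Let $y_1,\dots,y_m>1$. Let $\mathcal A\subset\{1,\dots,m\}$ contain each $i$ independently with probability $1/y_i$. We first show that
\begin{equation}
P\Big(\sum_{i\in\mathcal A}y_i\le s\Big)\ge e^{-(m+1)/s}\qquad(s\ge m+1).\tag{C.1}
\end{equation}
Below, $\xi,\xi',\xi_0,\xi_1,\dots$ are independent standard exponential variables. For a set $A$, define
$$K(A)=P\Big(\sum_{i\in A}y_i\xi_i\le\sum_{i=0}^m\xi_i\Big).$$
A chain is a sequence $\emptyset=A_0\subset\dots\subset A_m$ with $|A_j|=j$. Its \emph{chain law} gives $A_j$ the mass $K_j-K_{j+1}$, where $K_j=K(A_j)$ and $K_{m+1}=0$.

\medskip\noindent\textit{Step 1: the law of $\mathcal A$ is a mixture of chain laws.} This is trivial for $m=0$. For the induction step, fix a chain and label it so that $A_j=\{1,\dots,j\}$. Add a new element $*$ of weight $y>1$. It suffices to show that the product of the chain law and an independent inclusion of $*$, with probability $1/y$, is a mixture of chain laws for the enlarged system.

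For $0\le j\le m$, put
$$V_j=\sum_{i=1}^j(y_i-1)\xi_i-\sum_{i=j+1}^m\xi_i-\xi_0,$$
so that $K_j=P(V_j\le0)$. In the enlarged system, the values of $K$ at $A_j$ and at $A_j\cup\{*\}$ are
$$K_j^-=P(V_j-\xi\le0),\qquad K_j^+=P\{V_j+(y-1)\xi\le0\}.$$
Set $K_{m+1}^+=0$. If $V$ has a density and is independent of $\xi,\xi'$, then conditioning on $V$ shows that, for $b\ge0$,
$$P(V-\xi\le0)-P(V+b\xi\le0)=(1+b)\times\{\text{density of }V-\xi+b\xi'\text{ at }0\}.$$
For $1\le j\le m$, let $f_j$ be the density of $V_j-\xi$, which is positive and continuous. Put $u_j=f_j(0)$ and $v_j=Ef_j\{-(y-1)\xi'\}$. Four applications of the identity give
\begin{align*}
K_{j-1}-K_j&=y_ju_j, & K_{j-1}^+-K_j^+&=y_jv_j,\\
K_j^--K_j&=u_j, & K_j^--K_j^+&=yv_j.
\end{align*}
Define $\vartheta_j=u_j/(yv_j)$, which lies in $[0,1]$ because $K_j^+\le K_j$. Put $\vartheta_0=0$ and $\vartheta_{m+1}=1$. Then
\begin{align}
\vartheta_jK_j^++(1-\vartheta_j)K_j^-&=K_j &&(0\le j\le m),\tag{C.2}\\
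\vartheta_j(K_{j-1}^+-K_j^+)&=(K_{j-1}-K_j)/y &&(1\le j\le m+1).\tag{C.3}
\end{align}
The end cases use $K_0=K_0^-=1$, $K_m=\prod_iy_i^{-1}$ and $K_m^+=K_m/y$.

We claim that $\vartheta_j\le\vartheta_{j+1}$ for $1\le j<m$. Write
$$V_j-\xi=V-\xi_{j+1},\qquad V_{j+1}-\xi=V+b\xi_{j+1},\qquad b=y_{j+1}-1.$$
Here $V$ is independent of $\xi_{j+1}$, and is a combination of independent exponentials with coefficients of both signs. Its density $w$ is therefore positive and log-concave. For $a\ge0$, the ratio $r(z)=w(z-a)/w(z)$ is then nondecreasing in $z$. Hence
\begin{align*}
f_{j+1}(-a)&=E\{r(-b\xi)w(-b\xi)\}\le r(0)f_{j+1}(0),\\
f_j(-a)&=E\{r(\xi)w(\xi)\}\ge r(0)f_j(0).
\end{align*}
Averaging over $a=(y-1)\xi'$ gives $v_{j+1}/u_{j+1}\le v_j/u_j$, which is the claim.

We can thus choose a random $J\in\{0,\dots,m\}$ with $P(J<j)=\vartheta_j$. Form the chain
$$A_0,\ \dots,\ A_J,\ A_J\cup\{*\},\ \dots,\ A_m\cup\{*\},$$
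and average its law over $J$. By (C.2), the sets containing $A_j$ receive total mass $K_j$. So the marginal law of the old elements is the original chain law. By (C.3), the set $A_{j-1}\cup\{*\}$ receives mass $(K_{j-1}-K_j)/y$. The average is therefore the required product law.

\medskip\noindent\textit{Step 2: proof of (C.1).} Under a chain law, the event $\sum_{i\in A}y_i>s$ has probability either zero or $K(A)$, where $A$ is the first member of the chain in the event. For this $A$, we have $K(A)=P(\tau\le1)$ with
$$\tau=\sum_{i\in A}y_i\xi_i\Big/\sum_{i=0}^m\xi_i,\qquad E\tau>\frac{s}{m+1}\ge1.$$
The variable $\tau$ is a non-constant linear function of a uniform point in a simplex. By Pr\'ekopa's theorem, $H(a)=-\log P(\tau>a)$ is convex. We now use a standard reliability argument (Barlow and Proschan, 1965). The variable $H(\tau)$ is standard exponential, so Jensen's inequality gives $H(E\tau)\le1$. Since $H(0)=0$, convexity gives $H(1)\le1/E\tau\le(m+1)/s$. Thus $K(A)\le1-e^{-(m+1)/s}$, and Step 1 yields (C.1).

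\medskip\noindent\textit{Step 3: passage to the limit.} We may assume $t>0$. There is a probability measure $\Lambda$ on $[0,\infty)$ such that
$$Ee^{-aD}=\exp\Big\{-t\int\frac{1-e^{-az}}{z}\,\Lambda(dz)\Big\}\qquad(a\ge0),$$
where the integrand is $a$ at $z=0$. Choose numbers $z_{m,1},\dots,z_{m,m}>t/m$ whose empirical distribution tends to $\Lambda$. Let $D_m$ be a sum of independent variables, the $i$th of which equals $z_{m,i}$ with probability $t/(mz_{m,i})$ and is zero otherwise. The integrand above is bounded and continuous, so the Laplace transform of $D_m$ tends to that of $D$.

For $c>t$ and large $m$, apply (C.1) with $y_i=mz_{m,i}/t$ and $s=mc/t$. This gives
$$P(D\le c)\ge\limsup_mP(D_m\le c)\ge e^{-t/c}.$$
The case $c=t$ follows by right continuity. \qed

\section*{Appendix D}
\noindent\textit{Proof of Theorem 2.}

\medskip\noindent Write $S=S(1)$, where $S(t)$ is a L\'evy martingale with L\'evy measure $\nu$. Let $D$ be the trace of its quadratic variation at time one. This is the trace of the Gaussian covariance plus the sum of the squared norms of the jumps. So $D$ is nonnegative and infinitely divisible, with mean $k$. For such a process with covariance $\Sigma$ at time one, It\^o's formula and the It\^o isometry give
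\begin{equation}
|S|^2-D=2\int_0^1S(t-)'\,dS(t),\qquad E(|S|^2-D)^2=2\tr\Sigma^2.\tag{D.1}
\end{equation}
Here $\Sigma=\Id$, so for every $u>0$,
\begin{equation}
P(|S|^2<c)\ge P(D\le c-u)-2k/u^2.\tag{D.2}
\end{equation}

If $c<8$, Markov's inequality already gives the bound $e^{-k/c}-4kc^{-4/3}$. If $c\ge8$ and $k\le c-c^{2/3}$, take $u=c^{2/3}\le c/2$. Then $k/(c-u)-k/c\le2kc^{-4/3}$, and the same bound follows from (D.2) and Lemma 1.

In the remaining case, $c/2<k\le c$. It is then enough to prove
\begin{equation}
P(|S|^2<c)\ge e^{-k/c}-C\epsilon,\qquad \epsilon=k^{-1/17}.\tag{D.3}
\end{equation}
The letter $C$ denotes absolute constants, and we may assume $\epsilon\le1/2$. Put $L=\epsilon^{-6}$, and call a jump $z$ large if $|z|^2>L$. Let
$$k_2=\int_{|z|^2>L}|z|^2\,\nu(dz),\qquad k_1=k-k_2.$$

\medskip\noindent\textit{Case 1: $k_2\ge\epsilon^3k$.} Take $u=\sqrt{k/\epsilon}$, so that $u/k_2\le\epsilon^5<1$. Define $D'$ like $D$, but with the intensity of the large jumps multiplied by $1-u/k_2$. Then $ED'=k-u$, and Lemma 1 gives
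$$P(D'\le c-u)\ge e^{-(k-u)/(c-u)}\ge e^{-k/c}.$$
The numbers of large jumps in $D$ and $D'$ are Poisson, with means $r\le k_2/L$ and $r'=r(1-u/k_2)$. Given the same number of large jumps, the two variables have the same law. The Hellinger affinity of the two Poisson laws is $\exp\{-(\sqrt r-\sqrt{r'})^2/2\}$. The total variation distance between $D$ and $D'$ is therefore at most
$$\sqrt r-\sqrt{r'}\le\frac{u\sqrt r}{k_2}\le\frac u{\sqrt{k_2L}}\le\epsilon.$$
Now (D.2) gives $P(|S|^2<c)\ge e^{-k/c}-3\epsilon$.

\medskip\noindent\textit{Case 2: $k_2<\epsilon^3k$.} Write $S(t)=S_1(t)+S_2(t)$, where $S_2(t)$ is the compensated sum of the large jumps. The two processes are independent. Their values $S_1,S_2$ at time one have covariances $\Sigma_1,\Sigma_2$ with $\Sigma_1+\Sigma_2=\Id$. Let $D_2$ be the sum of the squared norms of the large jumps, and put
$$R=|S|^2-|S_1|^2-D_2=2S_1'S_2+(|S_2|^2-D_2).$$
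The two terms on the right are orthogonal. By (D.1),
$$ER^2=4\tr(\Sigma_1\Sigma_2)+2\tr\Sigma_2^2\le4k_2.$$
With $u=\epsilon\sqrt k$, it follows that
\begin{equation}
P(R\ge u)\le4\epsilon.\tag{D.4}
\end{equation}

We next show that $|S_1|^2$ is nearly normal. Let $\nu_1$ be the restriction of $\nu$ to $|z|^2\le L$. For symmetric $A$, the cumulants of $S_1(t)$ give
\begin{equation}
\Var\{S_1(t)'AS_1(t)\}=2t^2\tr(A\Sigma_1A\Sigma_1)+t\int(z'Az)^2\,\nu_1(dz).\tag{D.5}
\end{equation}
In particular, $\sigma^2:=\Var|S_1|^2=2\tr\Sigma_1^2+\int|z|^4\nu_1(dz)$. As $k_1\ge k/2$,
$$k/2\le2k_1^2/k\le\sigma^2\le(2+L)k.$$
Consider the martingale $M(t)=\{|S_1(t)|^2-tk_1\}/\sigma$. Its jumps are $\{2S_1(t-)'z+|z|^2\}/\sigma$. With $a=\int z|z|^2\nu_1(dz)$, its predictable variation is
$$\langle M\rangle_1=\sigma^{-2}\int_0^1\Big\{4S_1(t)'\Sigma_1S_1(t)+4a'S_1(t)+\int|z|^4\nu_1(dz)\Big\}dt,$$
which has mean one. By (D.5), $\Var\{S_1(t)'\Sigma_1S_1(t)\}\le\sigma^2$. By the Cauchy--Schwarz inequality,
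$$\Var\{a'S_1(t)\}\le|a|^2\le\sup_{|w|=1}\int(w'z)^2\nu_1(dz)\int|z|^4\nu_1(dz)\le\sigma^2.$$
Thus $E(\langle M\rangle_1-1)^2\le64/\sigma^2$. Also, for $t\le1$,
$$E\{z'S_1(t)\}^4\le3|z|^4+\int(z'w)^4\nu_1(dw)\le(3+L)|z|^4.$$
Hence $E\sum_{t\le1}|M(t)-M(t-)|^4\le CL^2\sigma^{-4}\int|z|^4\nu_1(dz)\le CL^2/\sigma^2$.

We use the following bound of Haeusler (1988). For a square integrable martingale in continuous time with $M(0)=0$,
$$\sup_x|P\{M(1)\le x\}-\Phi(x)|\le C\Big\{E\sum_{t\le1}|M(t)-M(t-)|^4+E(\langle M\rangle_1-1)^2\Big\}^{1/5},$$
where $\Phi$ is the standard normal distribution function. Here the right side is at most $C(L^2/k)^{1/5}=C\epsilon$.

Let $D_1$ be a gamma variable with mean $k_1$ and variance $\sigma^2$, independent of $D_2$. By the Berry--Esseen theorem, its distribution function is uniformly within $C\sigma/k_1\le C\epsilon$ of that of $N(k_1,\sigma^2)$. Since $u/\sigma\le\sqrt2\,\epsilon$, we obtain for every real $x$
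$$P(|S_1|^2\le x-u)\ge P(D_1\le x)-C\epsilon.$$
Put $x=c-D_2$ and average. The variable $D_1+D_2$ is nonnegative and infinitely divisible, with mean $k$. By (D.4) and Lemma 1,
$$P(|S|^2<c)\ge P(D_1+D_2\le c)-C\epsilon\ge e^{-k/c}-C\epsilon.$$
This proves (D.3). \qed

\section*{Appendix E}
\noindent\textit{Proof of Theorem 3.}

\medskip\noindent Fix $F$ and $c$, and choose sample sizes along which the coverage tends to its lower limit. By Theorem 1(ii), this limit is at least $P(|S|^2<c)$ for some $S$ of the form (3.1). This vector is infinitely divisible and centered, with covariance $\tau\,\Id$ for some $\tau\le1$. Markov's inequality gives (i). Part (ii) is trivial if $\tau=0$, and otherwise follows from Theorem 2 applied to $\tau^{-1/2}S$.

For (iii), let $\nu_X$ and $\nu$ be the L\'evy measures of $X_h$ and $S$. By (2.2), at most $\kappa/a$ of the weights $w_h$ are as large as $a$. Hence, for every $s>0$,
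\begin{equation}
\nu\{y:|y|^2\ge s\}=\int\#\{h:w_hz^2\ge s\}\,\nu_X(dz)\le\frac\kappa s\int z^2\,\nu_X(dz)\le\frac\kappa s.\tag{E.1}
\end{equation}
Fix $0<\epsilon<1/2$, and now call a jump large if its norm exceeds $\epsilon^3\sqrt c$. Write $S$ as the sum of the large jumps, minus its mean $a$, plus a centered remainder $S_1$. The following estimates are uniform in the law of $X_h$.

First, $|a|\le k/(\epsilon^3\sqrt c)\le\epsilon\sqrt c$ for large $c$. Second, the number of large jumps is Poisson with mean at most $k/(\epsilon^6c)$, so two or more occur with probability $O(c^{-2})$. Third, (D.5) gives $E|S_1|^4\le3k^2+\epsilon^6ck$, and so
$$P(|S_1|\ge\epsilon\sqrt c)\le\epsilon^2k/c+O(c^{-2}).$$
Outside these two exceptional events, $|S|^2\ge c$ requires a jump of norm at least $(1-2\epsilon)\sqrt c$. By (E.1),
$$\limsup_{c\to\infty}c\{1-G(\beta,c)\}\le\frac\kappa{(1-2\epsilon)^2}+\epsilon^2k.$$
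Letting $\epsilon\to0$ proves (iii). \qed

\medskip\noindent\textit{Proof of Theorem 4.}

\medskip\noindent By Theorem 1(iii), the lower limit is at most $P(|S|^2\le c)$, where $S$ is given by (3.1) and (3.2) with any $x>0$. Write
$$|S|^2=\sum_hw_hX_h^2+U,\qquad U=\sum_{h\ne l}d_h'd_l\,X_hX_l.$$
Then $EU^2=2\sum_{h\ne l}(d_h'd_l)^2\le2k$.

Let $m$ attain the maximum in (2.2), and take $u=c^{2/3}$ and $x=w_{(m)}/(c+u)$. If $X_h\ne0$ for one of the $m$ indices with the largest weights, then $\sum_hw_hX_h^2\ge c+u$. In that event $|S|^2\le c$ forces $U\le-u$. Therefore
$$P(|S|^2\le c)\le P_0(x)^m+2kc^{-4/3}.$$
The series for $P_0$ gives $P_0(x)\le\exp\{-(x-x^2/4)\}$. Moreover $x\le1$, $mx\ge\kappa/c-\kappa c^{-4/3}$ and $mx^2\le\kappa/c^2$. Hence
$$P_0(x)^m\le e^{-\kappa/c}+\kappa c^{-4/3}+\frac{\kappa}{4c^2}\le e^{-\kappa/c}+2kc^{-4/3},$$
which proves the first assertion.

In an \textsc{ar}$(k)$ or \textsc{ma}$(k)$ model with $\beta=0$, we have $|S|^2=\sum_{h\le k}X_h^2$. For $x<1/c$, this is at most $c$ only if $X_1=\dots=X_k=0$, an event of probability $P_0(x)^k$. Let $x$ increase to $1/c$. \qed

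\medskip\noindent\textit{Proof of Corollary 1.}

\medskip\noindent Part (i) combines Theorem 3(iii) with Theorem 4. For (ii), Theorems 3(ii) and 4 give
$$\sup_{c\ge k}|G(\beta,c)-e^{-k/c}|\le Ck^{-1/17}+4k^{-1/3}+1-\kappa/k\to0.$$
A fixed autoregression fitted with increasing order has $\kappa/k\to1$ by (2.3). For $\alpha<1/2$, the quantile $\chi^2_{k,1-\alpha}$ exceeds $k$ for large $k$ and is asymptotic to $k$. This gives the limit $1/e$. The last assertion follows from the uniform convergence, because $G(\beta,c)$ is nondecreasing in $c$. \qed

\end{document}
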